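\documentclass[a4paper,UKenglish,cleveref,autoref,thm-restate]{lipics-v2021}
\hideLIPIcs
\nolinenumbers

\newcommand\mc\mathcal
\newcommand\suff{^{\mathit{suff}}}
\newcommand\nxt{\mathit{next}}
\newcommand\blk{\mathit{block}}
\newcommand\prio{\mathit{prio}}
\newcommand\set{\mathsf{set}}
\newcommand\chk{\mathsf{chk}}
\newcommand\nop{\mathsf{nop}}
\newcommand\LTLX{\mathsf{X}}
\newcommand\LTLG{\mathsf{G}}
\newcommand\LTLF{\mathsf{F}}
\newcommand\LTLU{\,\mathcal{U}\,}
\newcommand\LTLW{\,\mathcal{W}\,}
\newtheorem{fact}[theorem]{Fact}

\title{Natural Colors Are EXPSPACE-Complete for LTL, and COCOA Games Are EXPTIME-Complete}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{The Complexity of Natural Colors and COCOA Games}
\authorrunning{Claude}
\Copyright{Claude}

\begin{document}
\maketitle

\begin{abstract}
  A chain of co-B\"uchi automata (COCOA) represents an omega-regular language canonically, by assigning a natural color to every word.
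  The route from a specification to a controller via COCOA has two expensive steps.
  Building the chain requires all suffix languages, and solving the game requires the product of all automata in the chain.
  We prove that the problems solved by these two steps are inherently hard.

  First, deciding whether a lasso word has nonzero natural color with respect to an LTL formula is EXPSPACE-complete, even for one fixed word.
  The first automaton of the chain may have no equivalent B\"uchi automaton of less than doubly exponential size.
  Unless PSPACE\,$\subseteq$\,P/poly, its language cannot always be defined by an LTL or LDL formula of length $2^{O(n)}$.
  Second, unless P\,=\,PSPACE, no algorithm computes the COCOA from B\"uchi automata for a language and its complement in time polynomial in the input and the output.
  Third, games whose objective is given as a COCOA are EXPTIME-complete, already for prefix-independent languages with at most two states per level.
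  For $k$ levels and input size $s$, they need time $s^{\Omega(k)}$, with no complexity assumption.
  Almost-sure satisfaction in Markov decision processes is EXPTIME-complete as well, whereas language inclusion between chains is polynomial.
\end{abstract}

\section{Introduction}

A canonical form is useful when it can be computed and when algorithms can work on it directly.
Minimal deterministic automata on finite words meet both demands.
On infinite words, minimal deterministic automata are not unique, and other canonical forms have been sought for decades.

Ehlers and Schewe~\cite{ES22} proposed a form that is aimed at verification and synthesis.
They derive from an omega-regular language $L$ a \emph{natural color} for each word, which is even exactly for the words of $L$.
The words of color at least $\ell$ form a co-B\"uchi language $L^\ell$.
The sequence of the minimal history-deterministic automata for $L^1,\ldots,L^k$ is the \emph{COCOA} of $L$.
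It is computable in polynomial time from a deterministic parity automaton~\cite{ES22}, and it can be exponentially smaller than every such automaton~\cite{Ehl26}.

To benefit from this conciseness, one has to obtain the chain without building a deterministic automaton.
Ehlers and Khalimov~\cite{EK26} give a direct translation from linear temporal logic (LTL) and linear dynamic logic (LDL).
It starts from two singly exponential B\"uchi automata, one for the formula and one for its negation, called \emph{obligation graphs}.
It also builds a machine that tracks the current suffix language.
This machine can be doubly exponential, and the authors identify its construction as an obstacle to efficiency.
Their translation is optimal in the worst case, but only because the output can be large.
That argument does not exclude a compact description of the levels, or an algorithm that is fast whenever the chain is small.
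So the first question is whether natural colors can be obtained without computing the suffix languages.

The second question concerns the use of a chain.
Each of its automata is good for games.
Nevertheless, the known synthesis procedure~\cite{EK24} first forms their product, which gives up the conciseness.
Can games be solved on the chain itself?

We answer both questions negatively.

\paragraph*{Natural colors of LTL formulas}
Whether a lasso word satisfies an LTL formula is decidable in polynomial time.
We show that deciding whether its natural color is nonzero is EXPSPACE-complete (Theorem~\ref{thm:ltl}).
The answer is a single bit, so the size of the output plays no role.
In particular, unless EXPTIME\,=\,EXPSPACE, no exponential-time translation produces \emph{any} representation of $L^1$ that can be evaluated on lassos in polynomial time.
The same construction bounds the size of descriptions of $L^1$ (Theorem~\ref{thm:size}).
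B\"uchi automata can need doubly exponentially many states, and formulas of length $2^{O(n)}$ do not suffice unless PSPACE\,$\subseteq$\,P/poly.

\paragraph*{Small chains}
Computing a COCOA remains hard when the result is small.
We give obligation graphs whose COCOA is always one of two chains of polynomial size, and it is PSPACE-hard to tell which (Theorem~\ref{thm:output}).
Even recognizing whether a given chain is canonical is PSPACE-hard.

\paragraph*{Games}
Games with a COCOA objective are EXPTIME-complete (Theorem~\ref{thm:games}).
The hard instances are prefix-independent, so this obstacle is unrelated to suffix languages.
For a fixed number $k$ of levels, the exponent of the running time must grow linearly in $k$, as it does for the product.
Markov decision processes are also EXPTIME-complete (Theorem~\ref{thm:mdp}).

\medskip
All reductions have to control the natural colors of the constructed language.
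These are dictated by the language and cannot be chosen.
The first two reductions exploit that a natural color depends on whether a suffix language can be \emph{restored} by a finite word.
The reductions for games are arranged so that restoring it is always possible.

\subparagraph*{Paper structure.}
Section~\ref{sec:prelims} recalls natural colors and the known facts we use.
Section~\ref{sec:ltl} treats LTL formulas, Section~\ref{sec:output} small chains, and Section~\ref{sec:games} games.
Section~\ref{sec:related} discusses related work, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelims}

We use LTL over the alphabet $2^{\mathit{AP}}$, with the operators $\LTLX$, $\LTLU$, $\LTLF$, $\LTLG$ and weak until $\LTLW$.
About LDL we only need the bounds in Fact~\ref{fact:ek} and that a formula can be evaluated on a lasso in polynomial time.
A \emph{lasso} is a word $uv^\omega$ given by $u$ and $v$.
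The \emph{suffix language} of $L \subseteq \Sigma^\omega$ after $p \in \Sigma^*$ is $L\suff(p) = \{w \mid pw \in L\}$.
The language $L$ is \emph{prefix-independent} if $L\suff(p)=L$ for all $p$.

\subsection{Automata and games}

All automata have acceptance on transitions.
NBA stands for nondeterministic B\"uchi automaton, and DCA and NCA for deterministic and nondeterministic co-B\"uchi automaton.
An NCA is \emph{history-deterministic} (an HD-NCA) if some strategy, which sees only the letters read so far, builds an accepting run on every accepted word.
A \emph{chain} is a sequence of HD-NCAs $\mc A^1,\ldots,\mc A^k$ with $L(\mc A^1) \supseteq \ldots \supseteq L(\mc A^k)$.
It accepts a word if the number of its automata that accept the word is even.

An \emph{arena} is a finite directed graph without dead ends and with an initial vertex.
Its edges are labelled by letters, and each vertex belongs to Eve or to Adam.
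The owner of the current vertex picks the next edge.
In the \emph{game} with objective $L$, Eve wins a play if its label is in $L$.
Solving the game means deciding whether Eve has a winning strategy.
In a \emph{Markov decision process} (MDP), Adam's choices are made uniformly at random.

\subsection{Natural colors and COCOA}

Fix an omega-regular language $L$, a word $w = w_0w_1\ldots$, and an infinite set $J$ of positions.
An \emph{injection into $w$ at $J$} is a word obtained by inserting, before each position $j \in J$, a possibly empty finite word $u_j$ such that
$L\suff(w_0\ldots w_{j-1}u_j) = L\suff(w_0\ldots w_{j-1})$.
Put $L^0 = \Sigma^\omega$.
For $\ell \geq 1$, the \emph{level} $L^\ell$ consists of the words $w \in L^{\ell-1}$ such that for every infinite $J$ there is an injection $w'$ into $w$ at $J$ with
\[
  w' \in L^{\ell-1} \qquad\text{and}\qquad \big(w' \in L \iff \ell \text{ is even}\big).
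\]
The \emph{natural color} of $w$ is the largest $\ell$ with $w \in L^\ell$.
Thus $w$ has nonzero color if and only if it has an injection outside $L$ at every $J$.

\begin{fact}[\cite{ES22,AK22}]\label{fact:cocoa}
  Finitely many levels are nonempty, each level is a co-B\"uchi language, and a word is in $L$ if and only if its natural color is even.
  Every co-B\"uchi language has a canonical HD-NCA with the least number of states, which is computable in polynomial time from any HD-NCA for the language.
\end{fact}

The \emph{COCOA} of $L$ is the chain of the canonical automata for the nonempty levels $L^1,\ldots,L^k$.
The next lemma is our tool for determining it.

\begin{lemma}\label{lem:recognize}
  Let $\kappa:\Sigma^\omega \to \mathbb N$ be such that $w \in L$ if and only if $\kappa(w)$ is even.
  Suppose that every word $w$ satisfies the following.
  \begin{description}
    \item[(a)] There is an infinite $J$ such that every injection $w'$ into $w$ at $J$ has $\kappa(w') \leq \kappa(w)$.
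    \item[(b)] For every infinite $J$ and $1 \leq \ell \leq \kappa(w)$, some injection $w'$ into $w$ at $J$ has $\kappa(w') = \ell$.
  \end{description}
  Then $\kappa(w)$ is the natural color of $w$ for all $w$.
\end{lemma}

\begin{proof}
  We show $L^\ell = \{w \mid \kappa(w) \geq \ell\}$ by induction on $\ell$.
  The case $\ell=0$ is trivial.
  Let $\ell \geq 1$ and $w \in L^{\ell-1}$, so $\kappa(w) \geq \ell-1$.
  If $\kappa(w) \geq \ell$, then (b) provides the required injections.
  If $\kappa(w) = \ell-1$, take $J$ from (a).
  An injection at $J$ that lies in $L^{\ell-1}$ has $\kappa$-value exactly $\ell-1$, which is of the wrong parity.
  Hence $w \notin L^\ell$.
\end{proof}

\subsection{Floating automata}

The following material from~\cite{EK26} is needed only for upper bounds.
The \emph{suffix-language-tracking machine} (SLTM) of $L$ is the deterministic transition system that is in state $L\suff(p)$ after reading $p$.
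A \emph{floating automaton} is a transition system whose states are labelled by SLTM states, so that every transition maps to a transition of the SLTM.
It accepts $w$ if $w = pw'$ and some state labelled $L\suff(p)$ starts an infinite path on $w'$.

\begin{fact}[{\cite[Sections 2 and 3]{EK26}}]\label{fact:ek}
  Let $\mc G^\ell$ be an NBA for $L$ if $\ell$ is even, and for $\bar L$ if $\ell$ is odd.
  Let $\mc F$ be a floating automaton for $L^{\ell-1}$ with a deterministic transition function.
  Form the product of $\mc F$ and $\mc G^\ell$ on the pairs $(q,v)$ such that $\mc G^\ell$ reaches $v$ on some word whose suffix language is the label of $q$.
  Keep only the maximal strongly connected components that contain an accepting transition of $\mc G^\ell$.
  The result is a floating automaton for $L^\ell$.

  If $L$ is defined by an LTL or LDL formula of length $n$, then it has $2^{O(n)}$ nonempty levels, and NBAs of size $2^{O(n)}$ for $L$ and $\bar L$ are computable in exponential time.
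\end{fact}

\section{Natural Colors of LTL Formulas}\label{sec:ltl}

\subsection{High-level idea}

A word lists configurations of a machine with $2^n$ tape cells, and it may end with a \emph{query} that names one cell.
The formula checks the computation only at that cell, which takes a short formula.
The suffix language, however, has to account for all possible queries.
It therefore records whether the computation was correct at every cell, and which configuration is expected next.
So a word that lists configurations restores the suffix language only if it describes a cycle of the machine.
We arrange that the color of an idle word is nonzero exactly when such a cycle can be injected.

\subsection{Encoding computations}

Let $N = 2^n$, let $\Lambda$ be a finite alphabet, and let $\#\notin\Lambda$.
A \emph{configuration} is a map $C:\{0,\ldots,N-1\} \to \Lambda$, and we put $C(-1)=C(N)=\#$.
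The \emph{triple} of $C$ at address $b$ is $(C(b-1),C(b),C(b+1))$.
A \emph{rule} $f$ maps triples to $\Lambda$.
It defines the configuration $\nxt(C)$, whose symbol at $b$ is $f$ applied to the triple of $C$ at $b$.
Every deterministic Turing machine on $N$ cells is described by a rule.
A configuration $D$ is \emph{cyclic} if $\nxt^t(D)=D$ for some $t \geq 1$.

We use the propositions $\mathit{ask}$ and $\mathit{cell}$, address bits $p_1,\ldots,p_n$, and one proposition for each triple.
A letter is a \emph{query} if it contains $\mathit{ask}$.
It is a \emph{cell letter} if it contains $\mathit{cell}$ but not $\mathit{ask}$.
All other letters are \emph{idle}, and $\iota$ denotes the idle letter $\emptyset$.
Let $q_b$ be a query with address $b$.
The word $\blk(C)$ consists of $N$ cell letters, where letter number $b$ carries the address $b$ and exactly the triple of $C$ at $b$.

A finite word is \emph{well formed} if it is a concatenation of idle letters and blocks.
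Let its blocks describe $C_1,\ldots,C_t$.
The word is \emph{correct at $b$} if $C_{i+1}(b) = \nxt(C_i)(b)$ for all $1 \leq i<t$.
It \emph{starts with $D$ at $b$} if $t=0$ or $C_1(b)=D(b)$.

\begin{definition}\label{def:R}
  The language $R_*$ consists of
  \begin{itemize}
    \item the words with no query and finitely many cell letters, and
    \item the words $u\,q\,y$, where $q$ is a query with some address $b$, the word $u$ is well formed and correct at $b$, and $y$ has only idle letters.
  \end{itemize}
  For a configuration $D$, the language $R_D$ is defined in the same way, except that $u$ must also start with $D$ at $b$.
\end{definition}

Three identities follow directly from the definition.
For all $C$, $D$ and every idle letter $x$,
\begin{equation}\label{eq:suffix}
  R_*\suff(\blk(C)) = R_{\nxt(C)},\qquad
  R_D\suff(\blk(D)) = R_{\nxt(D)},\qquad
  R_D\suff(x) = R_D.
\end{equation}
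Moreover, $R_D$ determines $D$, because $\blk(C)\,q_b\,\iota^\omega \in R_D$ if and only if $C(b)=D(b)$.

\begin{lemma}\label{lem:formula}
  Let $D_0$ have one symbol at address $0$ and one symbol at all other addresses.
  LTL formulas for $R_*$ and $R_{D_0}$ are computable in time polynomial in $n$ and $|f|$.
  For a fixed rule, their length is $O(n)$.
\end{lemma}

\begin{proof}
  Write $c$ for $\mathit{cell}\wedge\neg\mathit{ask}$ and $\mathit{idle}$ for $\neg\mathit{cell}\wedge\neg\mathit{ask}$.
  Well-formedness is expressed by a formula $\mathit{wf}$ with the following conditions on letters and adjacent letters.
  \begin{itemize}
    \item Each cell letter carries exactly one triple. The symbol $\#$ is its left entry exactly at address $0$, and its right entry exactly at address $N-1$.
    \item A cell letter with address $b<N-1$ is followed by a cell letter with address $b+1$, whose triple overlaps with the current one.
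    \item A cell letter with nonzero address is preceded by a cell letter with address below $N-1$.
  \end{itemize}
  The increment takes length $O(n)$: the lowest bit flips, and every other bit flips exactly when the bit below it changes from $1$ to $0$.

  On a word with exactly one query, the formula
  $\mathit{here} = c \wedge \bigwedge_i \big(p_i \leftrightarrow \LTLF(\mathit{ask}\wedge p_i)\big)$
  identifies the cell letters before the query that carry the queried address.
  Let $\mathit{mid}_a$ say that the middle entry of the current triple is $a$.
  Correctness at the queried address is
  \[
    \mathit{cor} = \bigwedge_{\text{triples } \tau}
    \LTLG\Big( (\mathit{here}\wedge \tau) \to \LTLX\big(\neg\mathit{here} \LTLW (\mathit{here}\wedge \mathit{mid}_{f(\tau)})\big)\Big).
  \]
  Then $R_*$ is defined by
  \[
    (\LTLG\neg\mathit{ask} \wedge \LTLF\LTLG\neg c) \;\vee\;
    \Big(\big(\neg\mathit{ask}\LTLU(\mathit{ask}\wedge\LTLX\LTLG\,\mathit{idle})\big) \wedge \mathit{wf} \wedge \mathit{cor}\Big).
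  \]
  For $R_{D_0}$, add the conjunct $\neg\mathit{here}\LTLW(\mathit{here}\wedge\psi)$ to the second disjunct, where the propositional formula $\psi$ says that the middle entry is the symbol of $D_0$ at the current address.
\end{proof}

\begin{lemma}\label{lem:cycle}
  Let $L$ be omega-regular and let $L\suff(p) = R_D$.
  The word $p\,\iota^\omega$ has nonzero natural color with respect to $L$ if and only if $D$ is cyclic.
\end{lemma}

\begin{proof}
  By \eqref{eq:suffix}, every prefix $p\,\iota^j$ has the suffix language $R_D$.

  Suppose $\nxt^t(D)=D$ with $t \geq 1$, and let $u = \blk(D)\,\blk(\nxt(D))\ldots\blk(\nxt^{t-1}(D))$.
  By \eqref{eq:suffix}, $R_D\suff(u)=R_D$.
  Given $J$, insert $u$ at the positions of $J$ after $p$, and the empty word at the others.
  After $p$, this injection has no query and infinitely many cell letters.
  So it is outside $L$, and the color is nonzero.

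  Conversely, suppose that the color is nonzero.
  Take a set $J$ of positions after $p$ and an injection at $J$ outside $L$.
  Inserting only idle letters gives a word of $L$.
  So some inserted word $u$ has a letter that is not idle, and $R_D\suff(u)=R_D$.
  For every address $b$ we have $q_b\,\iota^\omega \in R_D$, hence $u\,q_b\,\iota^\omega \in R_D$.
  Therefore $u$ is well formed, and at \emph{every} address it is correct and starts with $D$.
  Its blocks thus describe $D,\nxt(D),\ldots,\nxt^{t-1}(D)$ for some $t \geq 1$.
  By \eqref{eq:suffix}, $R_D = R_D\suff(u) = R_{\nxt^t(D)}$, so $\nxt^t(D)=D$.
\end{proof}

\subsection{Computing the color of a word}

\begin{lemma}\label{lem:upper}
  Given NBAs for $L$ and $\bar L$, a lasso $w$, and a number $\ell$, one can decide $w \in L^\ell$ in space polynomial in $\ell$ and the size of the input.
\end{lemma}

\begin{proof}
  We run the construction of Fact~\ref{fact:ek} without storing it.
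  Represent an SLTM state by the lexicographically first set of states of the NBA for $L$ that accepts this suffix language.
  Equivalence of NBAs is in PSPACE~\cite{SVW87}, so the transitions of the SLTM are computable in polynomial space.

  Let $\mc F^0$ be the SLTM.
  For $i \geq 1$, apply Fact~\ref{fact:ek} to $\mc F^{i-1}$ and determinize as follows.
  A state of $\mc F^i$ is a pair $(q,V)$, where $V$ is a nonempty set of states $v$ such that $(q,v)$ is kept.
  Its successor is given by the subset construction on the kept transitions, and is undefined if the resulting set is empty.
  By K\"onig's lemma, $\mc F^i$ accepts $L^i$.

  A state of $\mc F^i$ consists of $i+1$ sets of NBA states.
  Whether a pair or a transition is kept is determined by reachability questions in two graphs: the product of the SLTM with $\mc G^i$, and the product of $\mc F^{i-1}$ with $\mc G^i$.
  Savitch's algorithm answers these in polynomial space, calling the procedure for the states and transitions of $\mc F^{i-1}$ as a subroutine.
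  The recursion has depth $\ell$ and adds polynomial space at each depth.
  Finally, acceptance of $w$ by $\mc F^\ell$ asks for a prefix of $w$, a state with the matching label, and a cycle reachable from there in the product with the lasso.
  This is decided in the same way.
\end{proof}

\begin{theorem}\label{thm:ltl}
  The natural color of a lasso with respect to an LTL or LDL formula is computable in exponential space.
  Deciding whether it is nonzero is EXPSPACE-complete, already for LTL and the fixed word $\emptyset^\omega$.
\end{theorem}

\begin{proof}
  By Fact~\ref{fact:ek}, the NBAs and the number of levels are exponential.
  So Lemma~\ref{lem:upper} gives the upper bound.

  For hardness, fix a deterministic machine that decides an EXPSPACE-complete language.
  Given an input $x$, choose $n$ polynomial in $|x|$ such that the machine uses fewer than $2^n$ cells on $x$.
  Build a machine that starts on a blank tape, writes $x$, and runs the fixed machine.
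  On acceptance, it erases the tape and returns to its initial configuration $D_0$.
  On rejection, it stays forever in a sink state.
  It does not otherwise enter its initial state.
  Its rule is computable in polynomial time, and $D_0$ is cyclic if and only if $x$ is accepted.
  Lemma~\ref{lem:formula} gives a formula for $L=R_{D_0}$, and Lemma~\ref{lem:cycle} with empty $p$ completes the reduction.
\end{proof}

\subsection{Lower bounds for describing a level}

Theorem~\ref{thm:ltl} shows that levels are hard to compute.
We now show that short descriptions of them need not exist.

\begin{theorem}\label{thm:size}
  \begin{enumerate}
    \item There are LTL formulas $\varphi_n$ of length $O(n)$, for $n \geq 2$, such that every NBA for the first level of $L(\varphi_n)$ has at least $2^{2^{n-1}-1}$ states.
    \item Suppose that for every LTL formula $\varphi$, the first level of $L(\varphi)$ is defined by an LTL or LDL formula of length $2^{O(|\varphi|)}$. Then PSPACE\,$\subseteq$\,P/poly.
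  \end{enumerate}
\end{theorem}

\begin{proof}
  Let $K \subseteq \{0,1\}^*$ be decidable in deterministic linear space.
  Consider a machine that works within the cells of its input $x$, keeps $x$ on a separate track, and decides $x \in K$.
  On acceptance, it restores its initial configuration $C_x$.
  On rejection, it enters a sink state, after at least two steps.
  Then $\nxt(C_x)$ is cyclic if and only if $x \in K$.

  Let $\varphi_n$ define $L = R_*$ for this fixed machine and $N=2^n$.
  It has length $O(n)$.
  By \eqref{eq:suffix} and Lemma~\ref{lem:cycle}, every $x \in \{0,1\}^N$ satisfies
  \begin{equation}\label{eq:K}
    \blk(C_x)\,\iota^\omega \in L^1 \iff x \in K.
  \end{equation}
  Letter number $b$ of $\blk(C_x)$ depends only on $b$ and on the bits $b-1$, $b$, $b+1$ of $x$.

  For the first claim, let $K = \{y00y \mid y \in \{0,1\}^*\}$.
  For $y,y'$ of length $N/2-1$, we can write $\blk(C_{y00y'})\,\iota^\omega = \alpha_y\beta_{y'}$, where $\alpha_y$ has length $N/2$ and depends only on $y$, and $\beta_{y'}$ depends only on $y'$.
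  By \eqref{eq:K}, this word is in $L^1$ if and only if $y=y'$.
  Fix an accepting run of an NBA for $L^1$ on each $\alpha_y\beta_y$.
  If two of these runs were in the same state after $N/2$ letters, the NBA would accept some $\alpha_y\beta_{y'}$ with $y \neq y'$.
  So it has at least $2^{N/2-1}$ states.

  For the second claim, let $K$ be a PSPACE-complete language in linear space, padded so that the length of each of its words is a power of two.
  By assumption, $L^1$ has a formula of length $2^{O(n)}$, which is polynomial in $N$.
  With this formula as advice, we decide $x \in K$ in polynomial time by evaluating it on the lasso in \eqref{eq:K}.
\end{proof}

\section{Computing a Small COCOA}\label{sec:output}

The languages of the previous section have large chains.
One could still hope for a translation that is fast whenever its output is small.
This section rules that out for obligation graphs as input.

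\subsection{Priority systems}

The remaining reductions share one pattern.
A \emph{priority system} consists of complete deterministic transition systems $E_1,\ldots,E_m$ over $\Sigma$, each with an initial state.
They all read the input word.
Every letter has an \emph{owner} $i \in \{1,\ldots,m\}$.
An occurrence of the letter has \emph{priority} $2i-1$ or $2i$, determined by the letter and the current state of $E_i$.
Let $\prio(w)$ be the least priority that occurs infinitely often in $w$.
The \emph{language} of the system is the set of words $w$ with even $\prio(w)$.

For $1 \leq \ell \leq 2m$, let $P^\ell = \{w \mid \prio(w) \geq \ell\}$.
This language has a DCA on the states of $E_i$, where $i = \lceil \ell/2 \rceil$.
A transition is rejecting if the owner of its letter is less than $i$, or if the owner is $i$ and the priority is less than $\ell$.
These DCAs form a chain for the language of the system, which we call the \emph{priority chain}.
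It need not have the same levels as the COCOA.

\subsection{The reduction}

\begin{theorem}\label{thm:output}
  \begin{enumerate}
    \item Given NBAs for $L$ and $\bar L$ and a lasso, deciding whether the lasso has nonzero natural color is PSPACE-complete.
    \item Unless P\,=\,PSPACE, no algorithm computes the COCOA of $L$ from such NBAs in time polynomial in the sizes of the input and the output. The same holds if the input is a chain of DCAs.
    \item Deciding whether a given chain is the COCOA of its language is PSPACE-hard.
  \end{enumerate}
\end{theorem}

\begin{proof}
  The upper bound in the first item is Lemma~\ref{lem:upper}.
  For hardness, let $\mc D_2,\ldots,\mc D_m$ be complete deterministic automata on finite words over $\Gamma$, with $m \geq 2$.
  Deciding whether they accept a common word is PSPACE-complete~\cite{Koz77}.
  We call the instance \emph{positive} if they do, and \emph{negative} otherwise.

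  We define a priority system.
  The system $E_1$ has one state.
  For $i \geq 2$, the system $E_i$ has the states of $\mc D_i$, an initial state \emph{home}, and a sink \emph{dead}.
  The following letters are \emph{active}, and all of them have priority $1$.
  \begin{itemize}
    \item The letter $\triangleright$ sends $E_i$ from home to the initial state of $\mc D_i$, and from other states to dead.
    \item A letter of $\Gamma$ acts as in $\mc D_i$, and sends home to dead.
    \item The letter $\triangleleft$ sends the accepting states of $\mc D_i$ to home, and other states to dead.
    \item For $i \geq 2$, the letter $r_i$ sends $E_i$ from home to dead, and changes nothing else.
  \end{itemize}
  The other letters change no state.
  For $i \geq 2$, the letter $t_i$ has priority $2i$ if $E_i$ is at home, and $2i-1$ otherwise.
  For $2 \leq \ell \leq 2m$, the letter $c_\ell$ has priority $\ell$.
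  Let $L$ be the language of the system.
  A \emph{global state} is a tuple of states of all $E_i$.
  Let $h$ be the initial one, and let $W$ be the set of infinite words without active letters.

  \smallskip\noindent
  \emph{Claim 1: A word with an active letter leads from $h$ to $h$ if and only if the instance is positive. Every other global state has a loop on an active letter.}

  \noindent Proof:
  If $v$ is a common word, then $\triangleright v \triangleleft$ leads from $h$ to $h$.
  Conversely, a word leading from $h$ to $h$ sends no $E_i$ to dead.
  So its first active letter is $\triangleright$, and a letter $\triangleleft$ follows later.
  The first such letter finds all $\mc D_i$ in accepting states, and no second $\triangleright$ precedes it.
  The $\Gamma$-letters in between form a common word.
  In a global state other than $h$, some $E_i$ is not at home, and $r_i$ is a loop.

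  \smallskip\noindent
  \emph{Claim 2: If $L\suff(p) = L\suff(p')$, then for every $v$ the same systems are at home after $pv$ and after $p'v$.}

  \noindent Proof:
  The system $E_i$ is at home after $pv$ if and only if $p\,v\,t_i^\omega \in L$.

  \smallskip\noindent
  \emph{Claim 3: The natural color of $w$ is}
  \[
    \kappa(w) = \begin{cases} \prio(w)-2 & \text{if the instance is negative and } w \in W,\\ \prio(w) & \text{otherwise.}\end{cases}
  \]
  Proof:
  We apply Lemma~\ref{lem:recognize}.
  The values $\kappa(w)$ and $\prio(w)$ have the same parity.
  Let $w'$ be any injection into $w$.
  Corresponding prefixes of $w$ and $w'$ have the same suffix language.
  So by Claim~2, the letters of $w$ keep their priorities in $w'$, and $\prio(w') \leq \prio(w)$.
  If $w \notin W$, then $w' \notin W$.
  If $w \in W$, then by Claim~2 every inserted word leads from $h$ to $h$.
  For a negative instance, Claim~1 then gives $w' \in W$.
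  In all cases $\kappa(w') \leq \kappa(w)$, which proves (a).

  For (b), we insert words that are loops on the current global state.
  They preserve the suffix language and the priorities of the other letters.
  Let $1 \leq \ell \leq \kappa(w)$.
  If the instance is negative and $w \in W$, insert $c_{\ell+2}$ at all positions of $J$.
  Otherwise, for $\ell \geq 2$, insert $c_\ell$.
  For $\ell=1$, insert a loop with an active letter wherever one exists.
  By Claim~1, one exists at all positions for a positive instance.
  For a negative instance, one exists at all positions after the first active letter of $w$.

  \smallskip
  We now draw the conclusions.
  The word $c_2^\omega$ has natural color $2$ for a positive instance and $0$ for a negative one.
  The priority chain is computable in polynomial time.
  So are NBAs for $L$ and $\bar L$, since each of these languages is a union of sets $P^\ell \setminus P^{\ell+1}$, with $P^{2m+1}=\emptyset$.
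  This proves the first item.

  For a positive instance, $L^\ell = P^\ell$.
  For a negative instance, $L^\ell = (P^\ell\setminus W) \cup (P^{\ell+2}\cap W)$, where levels of $P$ above $2m$ are empty.
  In both cases there are at most $2m$ nonempty levels, and each has a DCA of polynomial size.
  So the COCOA has polynomial size.
  An algorithm as in the second item would therefore run in polynomial time, and testing $c_2^\omega$ on its first automaton would decide the instance.

  For the third item, make each automaton of the priority chain canonical using Fact~\ref{fact:cocoa}.
  The result is the COCOA of $L$ if and only if the instance is positive.
\end{proof}

\section{Solving Games with a COCOA Objective}\label{sec:games}

\subsection{High-level idea}

Each pair of levels stores one cell of a machine's tape.
The arena is too small to hold the tape, so Eve announces the content of each cell that the machine reads.
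Adam may challenge her, and the level responsible for the cell then decides who was right.
By Theorem~\ref{thm:output}, we cannot build an arbitrary chain for this purpose and make it canonical afterwards.
Instead, we choose a language whose natural colors are the intended priorities.

\subsection{Cell languages}

Let $m \geq 1$ and $d \geq 2$.
In the following priority system, $E_i$ is a \emph{cell} that stores a value in $\{0,\ldots,d-1\}$, initially $0$.
\begin{itemize}
  \item The letter $\set_{i,v}$ writes $v$ into cell $i$ and has priority $2m$.
  \item The letter $\nop$ changes nothing and has priority $2m$.
  \item The letter $\chk_{i,v}$, a \emph{check}, has priority $2i$ if cell $i$ holds $v$, and $2i-1$ otherwise.
\end{itemize}
There are two variants.
In the first, $\chk_{i,v}$ also writes $v$ into cell $i$, and we call the language $K_{m,d}$.
In the second, checks change nothing, and we call the language $K'_{m,d}$.

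\begin{lemma}\label{lem:cells}
  For both $K_{m,d}$ and $K'_{m,d}$, the natural color of $w$ is $\prio(w)$.
  Hence their COCOA have $2m$ levels with at most $d$ states each, and are computable in time polynomial in $m$ and $d$.
  The language $K_{m,d}$ is prefix-independent.
\end{lemma}

\begin{proof}
  We verify the conditions of Lemma~\ref{lem:recognize} for $\kappa=\prio$.
  For (b), let $i = \lceil\ell/2\rceil$.
  At each position of $J$, insert $\set_{i,0}\,\chk_{i,b}\,\set_{i,v}$, where $v$ is the current value of cell $i$, and $b=0$ for even $\ell$ and $b=1$ for odd $\ell$.
  This word restores all cells, and its least priority is $\ell$.

  Consider (a) for $K'_{m,d}$.
  Cell $i$ holds $v$ after a prefix $p$ if and only if $p\,\chk_{i,v}^\omega$ is in the language.
  So an inserted word must restore all cells.
  The letters of $w$ thus keep their priorities, and any $J$ works.

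  Now consider $K_{m,d}$.
  The priority of a check is determined by the last earlier letter that sets or checks the same cell, if there is one.
  So replacing a prefix changes at most $m$ priorities in the rest of the word, which proves prefix-independence.
  Condition (a) is trivial if $\prio(w)=2m$.
  Otherwise, infinitely many checks in $w$ have priority $\prio(w)$.
  Choose infinitely many disjoint intervals of $w$, each of which ends in such a check and begins with the last earlier letter on the same cell.
  Let $J$ consist of the first positions of these intervals.
  An injection at $J$ leaves the intervals intact, so it has priority $\prio(w)$ infinitely often.

  The levels are therefore the languages $P^\ell$, and the claim on the COCOA follows from Fact~\ref{fact:cocoa}.
\end{proof}

\begin{example}
  For $K_{2,2}$, the first level contains all words.
  The second contains the words in which finitely many checks of cell $1$ fail.
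  The third contains the words with finitely many checks of cell $1$.
  The fourth requires in addition that finitely many checks of cell $2$ fail.
\end{example}

\subsection{Games}

\begin{theorem}\label{thm:games}
  \begin{enumerate}
    \item Solving games whose objective is given as a COCOA is EXPTIME-complete. Hardness holds for prefix-independent objectives with at most two states per level.
    \item There is $\varepsilon>0$ such that, for every sufficiently large even $k$, no deterministic Turing machine solves these games for COCOA with $k$ levels in time $O(s^{\varepsilon k})$, where $s$ is the size of the input.
  \end{enumerate}
\end{theorem}

\begin{proof}
  For the upper bound, turn each of the $k$ levels into a DCA of exponential size~\cite{MH84}, and take their product.
  Give a transition priority $\ell-1$ if $\ell$ is the least level whose transition is rejecting, and priority $k$ if there is no such level.
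  This is a deterministic parity automaton for the objective.
  Its product with the arena is a parity game of exponential size with $k+1$ priorities, which can be solved in exponential time.

  Both lower bounds use one reduction.
  Consider an alternating Turing machine all of whose computations halt, together with a read-only input.
  Divide its binary work tape, which initially holds zeros, into $m$ blocks of $\log_2 d$ bits.
  The objective is $K_{m,d}$.
  A vertex of the arena records the control state, the two head positions, and the content of the block under the work head.
  A play is a sequence of \emph{rounds}.
  Each round begins with $\set_{1,0}\ldots\set_{m,0}$ and then simulates the machine from its initial configuration.
  \begin{itemize}
    \item Eve resolves the existential choices, and Adam the universal ones.
    \item When the work head leaves block $i$ with content $v$, the letter $\set_{i,v}$ is produced.
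    \item When it enters block $i$, Eve claims a content $v$.
      If Adam agrees, the simulation continues with $v$.
      If he challenges, the letter $\chk_{i,v}$ is produced and the round ends.
    \item If the machine accepts, the round ends with $\set_{1,0}\,\chk_{1,0}$.
      If it rejects, the round ends with $\set_{1,0}\,\chk_{1,1}$.
  \end{itemize}
  All other edges are labelled $\nop$.
  As long as the claims of a round are true, the round follows a computation of the machine, and cell $i$ holds the content of block $i$ whenever the head enters that block.

  Suppose the machine accepts.
  Eve makes true claims and chooses accepting successors.
  Then every check succeeds, all priorities are even, and she wins.
  Suppose the machine rejects.
  Adam chooses rejecting successors and challenges exactly the false claims.
  Every round then ends, and its only check fails.
  So odd priorities occur infinitely often, and the only even priority is $2m$, which is larger than all of them.
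  Hence Adam wins.

  For the first item, take $d=2$ and a machine with polynomial space.
  Such machines decide all of EXPTIME~\cite{CKS81}.
  The arena and, by Lemma~\ref{lem:cells}, the COCOA are computable in polynomial time.

  For the second item, let $N$ be the length of the machine's input.
  By the simulation of time by alternating space~\cite{CKS81}, there is an absolute constant $c$ with the following property.
  For every integer $a \geq 1$, each language in $\mathrm{DTIME}(N^a)$ is decided by an alternating machine whose computations all halt and which uses at most $ca\lceil\log_2 N\rceil$ work bits on long inputs.
  Fix $k=2m$ with $m \geq 2c$, and put $a = \lfloor m/c\rfloor$ and $d = 2^{\lceil\log_2 N\rceil}$.
  For a fixed machine, the reduction takes time $O(N^{c'})$, where $c'$ is an absolute constant.
  An algorithm that solves games with $k$ levels in time $O(s^e)$, for $e \geq 1$, thus gives $\mathrm{DTIME}(N^a) \subseteq \mathrm{DTIME}(N^{c'e})$.
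  The time hierarchy theorem forces $c'e \geq a \geq k/(4c)$.
  Any $\varepsilon < 1/(4cc')$ proves the claim.
\end{proof}

\subsection{Markov decision processes and language inclusion}

\begin{theorem}\label{thm:mdp}
  Given an MDP and a COCOA, deciding whether Eve can satisfy the objective with probability $1$ is EXPTIME-complete.
  Hardness holds with at most two states per level.
\end{theorem}

\begin{proof}
  For the upper bound, take the product of the MDP with the parity automaton from the previous proof.
  Almost-sure satisfaction of a parity condition is decidable in time polynomial in the size of this product.

  For hardness, we use the objective $K'_{m,2}$ and a single round of the simulation above.
  Now the claims and the universal choices are random, and Eve decides whether to challenge.
  A challenge of the claim $v$ for block $i$ leads to a loop on $\chk_{i,1-v}$, which is winning if and only if the claim was false.
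  Acceptance leads to a loop on $\nop$, and rejection to a loop on $\set_{1,0}\,\chk_{1,1}$.

  If the machine accepts, Eve chooses accepting successors and challenges exactly the false claims.
  Every play then reaches a winning loop.
  If the machine rejects, fix a strategy of Eve.
  With positive probability, all claims are true and all universal choices lead to rejecting successors, until the round ends.
  The play then reaches a losing loop, either by a challenge or by rejection.
\end{proof}

These bounds do not mean that every problem on chains is hard.
The usual simulation argument for history-deterministic automata~\cite{HP06} applies to language inclusion.

\begin{proposition}\label{prop:inclusion}
  Language inclusion between two chains is decidable in polynomial time.
\end{proposition}

\begin{proof}
  Let the chains be $(\mc A^i)_i$ and $(\mc B^j)_j$.
  Make all automata complete, and extend each chain by a universal automaton at index $0$ and an empty one at the end.
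  Inclusion holds if and only if
  $L(\mc A^i)\cap L(\mc B^j) \subseteq L(\mc A^{i+1})\cup L(\mc B^{j+1})$
  for all even $i$ and odd $j$.
  For each such pair, consider the following game.
  In each step, Adam picks a letter and transitions of $\mc A^i$ and $\mc B^j$.
  Eve then picks transitions of $\mc A^{i+1}$ and $\mc B^{j+1}$.
  She wins if one of his runs is rejecting or one of hers is accepting.
  If the inclusion for this pair holds, she wins by history-determinism.
  Otherwise Adam wins by playing a counterexample.
  The game has polynomial size and a fixed Muller condition, so it is solvable in polynomial time.
\end{proof}

So equivalence of two chains is easy to decide, although their common canonical form is hard to compute.

\section{Related Works}\label{sec:related}

Natural colors and COCOA are due to Ehlers and Schewe~\cite{ES22}, building on the minimization of HD-NCAs by Abu Radi and Kupferman~\cite{AK22}.
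Their polynomial-time construction starts from a deterministic parity automaton.
Such an automaton has at least one state per suffix language, so there is no conflict with Theorem~\ref{thm:output}.

The method of checking an exponential computation at one address, which is named at the end of the word, is not new.
Kupferman and Vardi~\cite{KV05} use a final query to obtain doubly exponential lower bounds for deterministic automata, and Kupferman and G.~Vardi~\cite{KV18} show that liveness of LTL formulas is EXPSPACE-complete.
What we add is that the equality of suffix languages in the definition of natural colors makes all these checks at once.
The claim-and-challenge simulation of Section~\ref{sec:games} is also a standard technique.
Unconditional bounds of the form $s^{\Omega(k)}$ for games go back to Adachi, Iwata and Kasai~\cite{AIK84}.

\paragraph*{Comparison with the direct translation}
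Ehlers and Khalimov~\cite{EK26} prove that the COCOA of an LTL formula can be doubly exponential.
Their bound concerns history-deterministic automata for a level that is the complement of the input language, and such a level has a short formula and a singly exponential NBA.
Theorem~\ref{thm:size} shows that a level can also be far more complex than the input language itself.

They further compare their decomposition with the Master Theorem of Esparza, K\v{r}et\'insk\'y and Sickert~\cite{EKS20}, which is not canonical.
The latter yields a Boolean combination of co-B\"uchi properties that is written as an LTL formula of length $2^{O(n)}$~\cite{SE20}.
By Theorem~\ref{thm:size}, there is no such formula for the natural colors unless PSPACE\,$\subseteq$\,P/poly.

\paragraph*{Conciseness of chains}
Ehlers~\cite{Ehl26} shows that COCOA can be exponentially smaller than deterministic parity automata, and that Boolean operations on them can cause exponential growth.
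Casares, L\"oding and Walukiewicz~\cite{CLW26} introduce layered automata, a canonical form that is history-deterministic as a whole.
They point out that a COCOA can be smaller, but that a product is used to turn it into such an automaton.
These results compare sizes of representations.
They leave room for an algorithm that solves the game without building any automaton, which Theorem~\ref{thm:games} excludes.
For Muller conditions, a related compact representation is the Zielonka DAG, whose games are PSPACE-complete~\cite{HD05}.

\section{Conclusion}\label{sec:conclusion}

We determined the complexity of computing natural colors from LTL formulas and from obligation graphs, and of solving games and MDPs with a COCOA objective.
There are two separate obstacles.
The suffix languages make the chain hard to compute, even when it is small.
The number of levels makes it hard to use, even when there is only one suffix language.

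All these lower bounds concern the worst case, and they do not yield a better translation.
The instances of Theorem~\ref{thm:output} have many levels and are not given as formulas.
So that theorem does not exclude output-sensitive translations for a single co-B\"uchi automaton, or for LTL input.
We also leave open the exact cost of determinization from obligation graphs: does a pair of complementary NBAs with $n$ states always have a deterministic parity automaton with $2^{O(n)}$ states?

\begin{thebibliography}{99}
\bibitem{AK22} B.~Abu Radi and O.~Kupferman. Minimization and canonization of GFG transition-based automata. \emph{Logical Methods in Computer Science}, 18(3), 2022.
\bibitem{AIK84} A.~Adachi, S.~Iwata, and T.~Kasai. Some combinatorial game problems require $\Omega(n^k)$ time. \emph{Journal of the ACM}, 31(2), 1984.
\bibitem{CLW26} A.~Casares, C.~L\"oding, and I.~Walukiewicz. Layered automata: A canonical model for automata over infinite words. arXiv:2601.15940, 2026.
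\bibitem{CKS81} A.~K.~Chandra, D.~Kozen, and L.~J.~Stockmeyer. Alternation. \emph{Journal of the ACM}, 28(1), 1981.
\bibitem{Ehl26} R.~Ehlers. How concise are chains of co-B\"uchi automata? arXiv:2603.19806, 2026.
\bibitem{EK24} R.~Ehlers and A.~Khalimov. Fully generalized reactivity(1) synthesis. In \emph{TACAS}, 2024.
\bibitem{EK26} R.~Ehlers and A.~Khalimov. A naturally-colored translation from LTL to parity and COCOA. In \emph{LICS}, 2026.
\bibitem{ES22} R.~Ehlers and S.~Schewe. Natural colors of infinite words. In \emph{FSTTCS}, 2022.
\bibitem{EKS20} J.~Esparza, J.~K\v{r}et\'insk\'y, and S.~Sickert. A unified translation of linear temporal logic to $\omega$-automata. \emph{Journal of the ACM}, 67(6), 2020.
\bibitem{HP06} T.~A.~Henzinger and N.~Piterman. Solving games without determinization. In \emph{CSL}, 2006.
\bibitem{HD05} P.~Hunter and A.~Dawar. Complexity bounds for regular games. In \emph{MFCS}, 2005.
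\bibitem{Koz77} D.~Kozen. Lower bounds for natural proof systems. In \emph{FOCS}, 1977.
\bibitem{KV18} O.~Kupferman and G.~Vardi. On relative and probabilistic finite counterability. \emph{Formal Methods in System Design}, 52(2), 2018.
\bibitem{KV05} O.~Kupferman and M.~Y.~Vardi. From linear time to branching time. \emph{ACM Transactions on Computational Logic}, 6(2), 2005.
\bibitem{MH84} S.~Miyano and T.~Hayashi. Alternating finite automata on $\omega$-words. \emph{Theoretical Computer Science}, 32, 1984.
\bibitem{SE20} S.~Sickert and J.~Esparza. An efficient normalisation procedure for linear temporal logic and very weak alternating automata. In \emph{LICS}, 2020.
\bibitem{SVW87} A.~P.~Sistla, M.~Y.~Vardi, and P.~Wolper. The complementation problem for B\"uchi automata with applications to temporal logic. \emph{Theoretical Computer Science}, 49, 1987.
\end{thebibliography}

\end{document}
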